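\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Decoding the Multi-access Maddah-Ali-Niesen Scheme One Cache at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muralidhar, Katyal and Rajan gave a coded caching scheme for $N$ files, $C$ caches of size $M$, and one user for each set of $r$ caches. Its rate is $\binom{C}{t+r}/\binom{C}{t}$ whenever $t=CM/N$ is an integer. Their theorem is reproved here, for the same scheme and the same parameters, from one observation: cancelling the content of one cache leaves the same scheme with access degree $r-1$. At access degree zero the broadcast is the requested file. The check on pairs of users that underlies the earlier proofs is thus not needed. The shortest earlier proof is already a few lines long, so the simplification is modest. It lies in what has to be verified, and not in length.
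\end{abstract}

\section{Introduction}
Coded caching, due to Maddah-Ali and Niesen (MAN) \cite{MaN}, lets one transmission serve several users, each of whom cancels the unwanted terms using a cache. In a multi-access network \cite{HKD} a user reads several caches, and their number $r$ is called the access degree.

Muralidhar, Katyal and Rajan \cite{MKR} considered the network that has one user for every $r$-subset of $C$ caches. For integer $t=CM/N$ they showed that the MAN placement lets each transmission serve $\binom{t+r}{r}$ users. Brunero and Elia \cite{BE} proved that the resulting rate is optimal under uncoded placement when there are at least as many files as users. This paper concerns the achievability theorem of \cite{MKR}. Its parameters come from counting subsets, and its substance is that every user can decode. The existing arguments for decodability are reviewed next.

\subsection*{Known proofs of decodability}

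\subsubsection{Muralidhar-Katyal-Rajan (MKR) Proof \cite{MKR}}
Transmissions are labelled by $(t+r)$-sets $S$ of caches. For distinct users $\cU,\cV\subseteq S$, the proof uses
\begin{equation}\label{pair}
\cU\cap(S\setminus\cV)\neq\emptyset
\end{equation}
to conclude that $\cU$ can cancel the term meant for $\cV$. It then notes that the transmissions with $S\supseteq\cU$ cover all the subfiles that $\cU$ lacks. The most compact version we know is that of Namboodiri and Rajan \cite[Sec.~III-A]{NR}, which starts from a missing index $\cT$, takes $S=\cU\cup\cT$, and applies \eqref{pair}.

\subsubsection{Shangguan-Zhang-Ge (SZG) Proof \cite{SZG}}
The same transmissions had appeared for dedicated caches in \cite[Sec.~IV]{SZG}. There a hypergraph is shown to be linear and $(6,3)$-free, again by \eqref{pair}, and is converted into a placement delivery array (PDA).

\subsubsection{Yan-Tang-Chen-Cheng (YTCC) Proof \cite{YTCC}}
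Here PDAs are obtained from strong edge colorings of subset graphs. The case relevant to us, with $\binom{C}{t+r}$ colors, goes back to Quinn and Benjamin \cite{QB}.

\subsubsection{Luo-Wu-Zhang-Cheng-Wu (LWZCW) Count \cite{LWZCW}}
In a study of multi-antenna networks, \cite[Prop.~1]{LWZCW} counts the subfile indices inside a given set that a user lacks. As a special case, a user $\cU\subseteq S$ lacks exactly one $t$-subset of $S$. This count can be used in place of \eqref{pair}.

\subsection{Our Contributions}
The arguments above treat the $r$ caches of a user as a single store. We use one cache and observe that what remains is a smaller instance of the same scheme. This gives a self-contained proof of \cite[Theorem~1]{MKR} in which the cancellation rests only on the fact that an element of $S$ lies in exactly one of $\cV$ and $S\setminus\cV$.

The scheme and the theorem belong to \cite{MKR}. Splitting subsets according to whether they contain a fixed element is the classical argument behind Pascal's rule. What we add is its use as a decoding proof for this scheme, which we have not seen elsewhere. Section~\ref{sec3} states what is gained and what is not.

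{\it Notations:} We write $[n]$ for $\{1,\dots,n\}$ and $\oplus$ for bitwise XOR. An $s$-set is a set with $s$ elements, and $\binom{n}{s}=0$ for $s>n$.

\section{The Scheme and the Proposed Proof}
A server holds files $W_1,\dots,W_N$ of unit size and broadcasts over an error-free link. There is a set $\cC$ of $C$ caches, each of size $M\le N$, and $t=CM/N$ is an integer. For a fixed $r\in[C]$, every $r$-set $\cU\subseteq\cC$ is a user. This user reads the caches in $\cU$ and demands the file $W_{d_\cU}$. The demands need not be distinct and, as usual, are known to all users during delivery. The two phases are those of \cite{MKR}.

\subsubsection*{Placement Phase}
Each file $W_i$ is cut into equal subfiles $W_{i,\cT}$, indexed by the $t$-sets $\cT\subseteq\cC$. Cache $k$ holds
\[
\cZ_k=\{W_{i,\cT}: i\in[N],\ k\in\cT\}.
\]
The library is stored $t$ times over and is spread evenly among the caches, so each cache holds $tN/C=M$ units.

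\subsubsection*{Delivery Phase}
For every $(t+r)$-set $S\subseteq\cC$ the server broadcasts
\[
\cY_S=\bigoplus_{\cV\subseteq S,\ |\cV|=r}W_{d_\cV,\,S\setminus\cV}.
\]

The definitions of $\cZ_k$ and $\cY_S$ make sense for any finite set $\cC$, any integers $t,r\ge0$ and any subfiles of a common length. We show in this generality that every user $\cU$ recovers all the subfiles of $W_{d_\cU}$.

\begin{IEEEproof}
We use induction on $r$. If $r=0$, then $\cY_S=W_{d_\emptyset,S}$, so the only user receives its file uncoded.

Let $r\ge1$ and pick $k\in\cU$. Cache $k$ supplies every subfile whose index contains $k$. Cancelling these from each $\cY_S$ with $k\in S$ leaves
\begin{equation}\label{step}
\bigoplus_{k\in\cV\subseteq S,\ |\cV|=r}W_{d_\cV,\,S\setminus\cV}.
\end{equation}
Erasing $k$ from both $S$ and $\cV$ does not change $S\setminus\cV$. Hence the sums \eqref{step} are exactly the transmissions for the cache set $\cC\setminus\{k\}$ and access degree $r-1$, with user $\cV\setminus\{k\}$ demanding $W_{d_\cV}$. By induction, these sums and the caches in $\cU\setminus\{k\}$ yield every subfile of $W_{d_\cU}$ whose index avoids $k$.
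\end{IEEEproof}

\begin{thm}[{\cite[Theorem 1]{MKR}}]
Let $r\in[C]$ and $t=CM/N\in\{0,\dots,C\}$. For every choice of demands, the scheme above serves all $\binom{C}{r}$ users of the network with $C$ caches and access degree $r$. Its subpacketization, coding gain (the number of users served by each transmission) and rate are
\[
F=\binom{C}{t},\qquad g=\binom{t+r}{r},\qquad
R=\frac{\binom{C}{t+r}}{\binom{C}{t}}.
\]
\end{thm}

\begin{IEEEproof}
The cache size and decodability were established above. A file has $F=\binom{C}{t}$ subfiles, and there are $\binom{C}{t+r}$ transmissions of size $1/F$, which gives $R$.

The reduction acts on each transmission separately. Its $r$ steps for user $\cU$ retain $\cY_S$ exactly when $\cU\subseteq S$, and turn it into $W_{d_\cU,S\setminus\cU}$, which is in none of that user's caches. So $\cY_S$ serves the $\binom{t+r}{r}$ users contained in $S$.
\end{IEEEproof}

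\begin{rem}
The boundary cases need no separate argument. If $t=0$, nothing is cancelled. If no index avoids $k$, the last sentence of the induction is vacuous. If $t+r>C$, there are no transmissions, so $R=0$ and the statement about $g$ is vacuous.
\end{rem}

\begin{rem}
The correctness of the MAN scheme is not assumed. It is the step from $r=0$ to $r=1$.
\end{rem}

\begin{rem}
The sums \eqref{step} depend on $k$ but not on the rest of $\cU$. They can therefore be computed once for all $\binom{C-1}{r-1}$ users connected to cache $k$.
\end{rem}

\subsection{Examples}
We trace the proof for two of the parameter choices illustrated in \cite{MKR}. Sets are written without braces or commas.

\begin{exmp}
Let $C=4$, $r=2$, $t=1$, and follow user $12$. The transmissions whose label contains $1$ are
\begin{align*}
\cY_{123}&=W_{d_{12},3}\oplus W_{d_{13},2}\oplus W_{d_{23},1},\\
\cY_{124}&=W_{d_{12},4}\oplus W_{d_{14},2}\oplus W_{d_{24},1},\\
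\cY_{134}&=W_{d_{13},4}\oplus W_{d_{14},3}\oplus W_{d_{34},1}.
\end{align*}
Cache $1$ supplies $W_{d_{12},1}$ and cancels the last column. What remains is the MAN delivery for caches $2,3,4$ with demands $d_{12},d_{13},d_{14}$. Cache $2$ now supplies $W_{d_{12},2}$ and reduces the first two rows to $W_{d_{12},3}$ and $W_{d_{12},4}$. This is the delivery of access degree zero for caches $3,4$.
\end{exmp}

\begin{exmp}
Let $C=5$, $r=3$, $t=2$, and follow user $123$. The only transmission has ten terms. Cache $1$ cancels four of them and leaves
\begin{multline*}
W_{d_{123},45}\oplus W_{d_{124},35}\oplus W_{d_{125},34}\\
\oplus W_{d_{134},25}\oplus W_{d_{135},24}\oplus W_{d_{145},23},
\end{multline*}
which is the transmission for four caches and access degree $2$. Cache $2$ cancels the second line, and cache $3$ then leaves $W_{d_{123},45}$. Along the way the three caches supply $4$, $3$ and $2$ subfiles of $W_{d_{123}}$, so all ten are obtained.
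\end{exmp}

\section{Analysis of the Proof}\label{sec3}
Since the scheme is unchanged, the comparisons below concern only the proofs.

\subsection{Comparison with the MKR Proof \cite{MKR,NR}}
The MKR proof has two things to verify.
\begin{itemize}
\item Every interfering term is cached. This is \eqref{pair}, which is stated without proof in \cite{MKR,NR}. It holds because distinct sets of equal size do not contain one another.
\item Every missing subfile occurs in a transmission from which the user can extract it.
\end{itemize}
The proposed proof replaces both by the observation that \eqref{step} is again the delivery rule. Only one cache is ever examined, and no two users are compared. Coverage is automatic, since at access degree zero all the remaining subfiles are sent.

The price is an induction. When it is unrolled, the user performs the same cancellations as in \cite{MKR}. The written proof is about as long as the one in \cite{NR}, so by the measure of length alone we do not improve on that version.

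\subsection{Comparison with the SZG and YTCC Proofs \cite{SZG,YTCC}}
These routes need a pairwise condition, a translation from a hypergraph or a coloring to a PDA, and the theorem that a PDA yields a caching scheme. The proposed proof uses none of the three. Those frameworks, on the other hand, also cover many other schemes.

\subsection{Comparison with the LWZCW Count \cite{LWZCW}}
The count also gives a proof of a few lines. It replaces the first verification of the MKR proof by an enumeration of the indices that avoid all $r$ caches, and leaves the second in place. The decoding proof above needs neither step.

\section{Conclusion}
For integer $t=CM/N$, one cache reduces the scheme of \cite{MKR} with parameters $(C,r,t)$ to the same scheme with parameters $(C-1,r-1,t)$. After $r$ such steps a user is left with an uncoded copy of the part of its file that it lacks. This proves decodability for arbitrary demands, and the subpacketization, coding gain and rate follow by counting subsets.

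\end{document}
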